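# Robust integrators at long viewing times: How much accuracy can a ratchet recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear neural integrator with mistuned feedback has an error floor: its errors persist however long the stimulus is viewed. Cain, Barreiro, Shadlen and Shea-Brown found in simulations that a ratchet, which ignores net inputs below a robustness limit $R$, recovers part of the lost accuracy. We ask how much it can recover, and how much time this takes. We answer both questions for a single signed accumulator with Gaussian input in the controlled duration task.

For a leaky integrator receiving independent samples, the floor is exactly the same for every $R$. For Ornstein–Uhlenbeck input, the ratchet removes the floor, but slowly. Fix a normalized signal $\mu>0$ and mistuning $0<|\beta|<1$. As the viewing time $T$ grows, the error minimized over $R$ is, up to constant factors,

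$$(\log T)^{-3/4}\exp\Big[-\mu\Big(2+\frac{(1-|\beta|)^2}{4|\beta|}\Big)\sqrt{2\log T}\Big].$$

In the limit of weak signal and weak mistuning we obtain the whole accuracy function. There, the ratchet reduces the effective mistuning by exactly the factor by which it shortens the correlation time of the input noise.

## 1 Introduction

To accumulate evidence through recurrent feedback, a circuit must match that feedback to its own decay (Seung, 1996). With too little feedback, the choice depends mainly on the end of the stimulus. With too much, it depends mainly on the beginning. Either way, the error rate of a linear integrator levels off at a positive floor (Usher and McClelland, 2001; Bogacz et al., 2006).

Robust integrators hold their state until the net drive exceeds a limit (Koulakov et al., 2002; Goldman et al., 2003). Cain et al. (2011) reduced this ratchet to one differential equation and studied its decisions. They showed that ignoring weak inputs costs a tuned integrator little, and attributed this partly to a decorrelation of the input. For mistuned integrators, their simulations showed that a limit of 0.85 standard deviations recovers about a fifth of the lost accuracy. Their analytical calculations concern the tuned case.

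Here we ask how far that recovery can go. Noise eventually crosses any limit, and mistuned feedback acts whenever it does. The ratchet might therefore only postpone the effects of mistuning. We show that this is exactly what happens for a leaky integrator with independent samples. For the correlated input used by Cain et al., all of the lost accuracy can be recovered, and we determine the best attainable error up to a constant factor.

## 2 Materials and methods

### 2.1 Model and task overview

We use the ratchet equation of Cain et al. with a single signed accumulator, as in their analytical sections:

$$\frac{dE}{dt}=g(\beta E+Z_t),\qquad E_0=0,\qquad g(y)=y\,\mathbf 1_{\{|y|>R\}}. \tag{1}$$

Time is measured in input correlation times. The input $Z$ and the limit $R$ are measured in input standard deviations. Thus $\beta$ is the fractional mistuning of feedback, multiplied by the ratio of the input and circuit time constants. Negative $\beta$ gives leak, and positive $\beta$ gives excess excitation.

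The input has mean $\mu>0$. The choice is the sign of $E_T$, with ties broken by a fair coin, so the error rate is

$$\mathrm{Err}(R,\beta,T)=\mathbb P(E_T<0)+\tfrac12\mathbb P(E_T=0).$$

We write $\phi$ and $Q$ for the standard normal density and upper tail.

### 2.2 Sensory input

*Correlated input* is the stationary Ornstein–Uhlenbeck (OU) process

$$Z_t=\mu+\xi_t,\qquad d\xi=-\xi\,dt+\sqrt2\,dW,\qquad \xi_0\sim N(0,1).$$

When $R=0$, the variable $E_T$ is Gaussian. The error is then $e^{-\mu^2T/4+o(T)}$ for $\beta=0$. For $\beta\ne0$ it tends to the floor $Q(\mu\sqrt{1+1/|\beta|})$.

For *independent samples*, we add mistuning to the discrete time model of Cain et al.:

$$E_{n+1}=E_n+g(\beta E_n+\mu+\xi_{n+1}),\qquad E_0=0, \tag{2}$$

where the $\xi_n$ are independent standard normals.

### 2.3 Mathematical methods

Let $X=\mu+\beta E$ be the mean drive and $Y=X+\xi$ the momentary drive. Equation (1) becomes

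$$dX=\beta g(Y)\,dt,\qquad dY=\big(X-Y+\beta g(Y)\big)dt+\sqrt2\,dW. \tag{3}$$

The signal enters only through the initial condition, where $X_0=\mu$. We write $\mathcal L$ for the generator of (3) and $\mathbb P_{x,y}$ for its law started from $(x,y)$.

Besides standard stochastic calculus and Markov chain theory, we use two published facts.

**Uniqueness.** Let $b$ be bounded and Borel, and let $B$ be a Brownian motion. The equation $y_t=y_0+\int_0^tb(y_s)\,ds+B_t$ has an adapted solution (Zvonkin, 1974). For almost every path of $B$, it has no other continuous solution (Davie, 2007).

This applies to $Y_t=Z_t+\beta\int_0^tg(Y_s)\,ds$. Given $Z_0$, the law of $(Z-Z_0)/\sqrt2$ on a finite interval is equivalent to Wiener measure. Since $|g(y)|\le|y|$, Gronwall's inequality allows us to truncate $g$. Hence (1) has exactly one solution for almost every input path, and (3) is strong Markov.

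**OU maxima.** As $T\to\infty$, $\max_{[0,T]}|\xi|-\sqrt{2\log T}\to0$ in probability (Leadbetter et al., 1983, Chapter 12).

Finally, define

$$u(y)=\min\{1,e^{(y^2-R^2)/2}\},\qquad U(y)=\int_0^yu,\qquad D=U(R)=\int_0^Re^{-Rz+z^2/2}\,dz.$$

Note that $RD\to1$ as $R\to\infty$. We have $u'=yu-g$ almost everywhere, and $gu=g$. Itô's formula therefore gives, for every $\beta$ and $R$,

$$N:=(1-\beta)E+U(Y),\qquad dN=Xu(Y)\,dt+\sqrt2\,u(Y)\,dW. \tag{4}$$

The notation $F\asymp G$ means $C^{-1}G\le F\le CG$. Constants $C$, and the meaning of "large $R$", may depend on $\mu$ and, unless stated otherwise, on $\beta$. Constants never depend on $R$ or $T$.

## 3 Results

### 3.1 How much of the accuracy lost to mistuning can be recovered?

With leak and independent samples, none of the floor is recovered.

**Theorem 1.** *Consider model (2) with $-1\le\beta<0$. Put $\sigma^2=|\beta|/(2-|\beta|)$ and $\pi=N(0,\sigma^2)$.*

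*(i) For every $R\ge0$ and $\mu>0$, $\mathrm{Err}(R,\beta,n)\to Q(\mu/\sigma)$ as $n\to\infty$.*

*(ii) Fix $m\ge0$ and draw $\mu$ from $\pi$ conditioned on $(m,\infty)$. For every $R$ and $n$, the average error is at least the average of $Q(\mu/\sigma)$. If the duration is an independent geometric variable on $\{0,1,\dots\}$, the average error is nondecreasing in $R$.*

Correlated input behaves differently. For a standard normal $\xi$, define

$$a=\mathbb E\,u(\xi)=2\big(R\phi(R)+Q(R)\big),\qquad v=\mathbb E\,u(\xi)^2=2\big(D\phi(R)+Q(R)\big),\qquad K=\frac av .$$

**Theorem 2.** *Consider OU input. Fix $R\ge0$, $m>0$, $t>0$ and $b\neq0$, and set $\mu=\delta m$, $\beta=\delta^2b$, $T=t/\delta^2$. As $\delta\to0$,*

$$\mathrm{Err}(R,\beta,T)\to Q\left(m\sqrt{\frac K{|b|}\tanh\frac{a|b|t}{2}}\right). \tag{5}$$

*The number $1/K$ is the integral over positive lags of the autocorrelation of $g(\xi_t)$. As $R$ grows, $K$ increases strictly from $1$, and $K\sim R^2/2$. As $R\to0$,*

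$$a=1-\frac{2R^3}{3\sqrt{2\pi}}+O(R^5),\qquad aK=1-\frac{4R^5}{15\sqrt{2\pi}}+O(R^6). \tag{6}$$

In this limit the ratchet has the accuracy of a linear integrator with mistuning $\beta/K$, observed for time $aKT$. By (6), the benefit is of third order in $R$ and the cost is of fifth order. Since $\tanh(z)/z$ has negative derivative for $z>0$, a small positive $R$ strictly lowers (5) for every $b\ne0$ and $t>0$.

At $R=0.85$, we get $K\approx1.13$ and $aK\approx0.98$. At $R=2$, we get $K\approx2.28$ and $aK\approx0.60$.

Our main result holds at fixed signal and fixed mistuning. Set

$$c(\beta)=2+\frac{(1-|\beta|)^2}{4|\beta|},\qquad R_T=\sqrt{2\log T}-1.$$

**Theorem 3.** *Consider OU input, and fix $\mu>0$ and $0<|\beta|<1$.*

*(i) For all large $R$ and all $T\ge R^4e^{R^2/2}$,*

$$\mathrm{Err}(R,\beta,T)\asymp R^{-3/2}e^{-c(\beta)\mu R}.$$

*(ii) For all large $T$,*

$$\inf_{R\ge0}\mathrm{Err}(R,\beta,T)\asymp\mathrm{Err}(R_T,\beta,T)\asymp(\log T)^{-3/4}e^{-c(\beta)\mu\sqrt{2\log T}}.$$

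The best error thus tends to zero, but more slowly than any power of $T$. Reaching error $\varepsilon$ takes a time $T$ with

$$\log T\sim\frac{\log^2(1/\varepsilon)}{2c(\beta)^2\mu^2}.$$

The limit $R_T$ that attains the optimal order depends on neither the signal nor the mistuning.

### 3.2 Analysis: Robust integrators and the error floor

#### 3.2.1 Independent samples: Discrete time analysis

*Proof of Theorem 1.* In terms of $X_n=\mu+\beta E_n$, model (2) proposes the move

$$X'=(1+\beta)X+\beta\xi,$$

and accepts it exactly when $|X'-X|>|\beta|R$. The proposal is a Gaussian autoregression, reversible with respect to $\pi$. The acceptance rule is symmetric in $X$ and $X'$. Hence the resulting kernel $P_R$ is reversible with respect to the same $\pi$, for every $R$.

The chain is $\pi$-irreducible, since any two points can be joined by two long jumps, and it is aperiodic. From any start it eventually accepts a move, which lands with an absolutely continuous law. It therefore converges to $\pi$ in total variation from every start. Since $E_n<0$ means $X_n>\mu$, this proves (i).

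For (ii), note that $P_R$ does not depend on $\mu$, and that

$$1-2\,\mathrm{Err}=\mathbb E[\operatorname{sgn}(X_0-X_n)\mid X_0=\mu].$$

Let $H=\mathbf 1_{(m,\infty)}$. When $X_0\sim\pi$, the pair $(X_0,X_n)$ is exchangeable, so

$$\mathbb E\big[H(X_0)\operatorname{sgn}(X_0-X_n)\big]=\tfrac12\mathbb E\big[(H(X_0)-H(X_n))^2\big]=\pi(H)-\langle H,P_R^nH\rangle_\pi.$$

It follows that

$$\int_m^\infty\mathrm{Err}(R,\beta,n)\,\pi(d\mu)=\tfrac12\langle H,P_R^nH\rangle_\pi. \tag{7}$$

The quadratic form of $I-P_R$ at a function $\psi$ is

$$\tfrac12\mathbb E\big[(\psi(X')-\psi(X))^2;\ |X'-X|>|\beta|R\big],$$

which is nonincreasing in $R$. The eigenvalues of $P_0$ are the powers of $1+\beta\ge0$. Thus $0\le P_R\le P_{R'}\le I$ as operators whenever $R\le R'$.

By positivity, (7) is at least $\frac12\pi(H)^2=\int_m^\infty Q(\mu/\sigma)\,\pi(d\mu)$. Geometric weights $(1-p)p^n$ replace $P_R^n$ by $(1-p)(I-pP_R)^{-1}$. This operator is nondecreasing in $R$, because inversion reverses the order of positive definite operators. ∎

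*Summary:* The ratchet deletes transitions in pairs that were already in detailed balance, so it cannot change the equilibrium.

#### 3.2.2 Correlated input: Leak and excitation are equivalent

**Lemma 1.** *For OU input and all $R,\beta,T$, we have $\mathrm{Err}(R,\beta,T)=\mathrm{Err}(R,-\beta,T)$.*

*Proof.* Let $G$ solve (1) with mistuning $-\beta$ and the reversed input $Z_{T-t}$, which has the same law as $Z$. Then $F_t=-G_{T-t}$ obeys the same differential equation as $E$, with $F_0=-G_T$ and $F_T=0$.

If $E$ and $F$ never meet, then $E-F$ keeps its sign, so $\operatorname{sgn}E_T=\operatorname{sgn}G_T$. If they meet, follow $E$ up to a meeting time and $F$ afterwards. This gives a solution that vanishes at both $0$ and $T$. Path-by-path uniqueness, applied in each direction of time, then gives $E_T=G_T=0$. ∎

#### 3.2.3 Correlated input: Weak mistuning

*Proof of Theorem 2.* Put $e_s=\delta E_{s/\delta^2}$ and $u_s=u(Y_{s/\delta^2})$, so that $X=\delta(m+be)$. Equation (4) gives

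$$(1-\beta)e_s=\int_0^s(m+be_r)u_r\,dr+\mathcal M_s-\delta\big[U(Y_{s/\delta^2})-U(Y_0)\big],$$

where $\mathcal M$ is a continuous martingale with quadratic variation $2\int_0^su_r^2\,dr$.

We have $0<u\le1$ and $|U(Y)|\le|\xi|+|X|$, and $\delta\max_{[0,T]}|\xi|\to0$ in probability. By Gronwall's inequality, $\max_{[0,t]}|e|$ is bounded in probability. Hence the last term in the display vanishes uniformly, and $e$ is tight in $C[0,t]$. Also $X\to0$ uniformly in probability.

Since $u$ is Lipschitz, the ergodic theorem for $\xi$ now gives $\int_0^su_r\,dr\to as$ and $\int_0^su_r^2\,dr\to vs$, uniformly in probability. By the martingale central limit theorem, every limit point of $e$ solves

$$de=a(m+be)\,ds+\sqrt{2v}\,dB,\qquad e_0=0.$$

At time $t$ this solution is Gaussian, with mean $m(e^{abt}-1)/b$ and variance $v(e^{2abt}-1)/(ab)$. This proves (5).

Direct integration gives $\mathbb E\,g(\xi)^2=a$. Since $U$ is odd and $U''-yU'=-g$,

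$$\int_0^\infty\mathbb E[g(\xi_0)g(\xi_s)]\,ds=\mathbb E[g(\xi)U(\xi)]=\mathbb E\,u(\xi)^2=v.$$

The integrated autocorrelation is therefore $v/a=1/K$.

For monotonicity, let $R>0$ and $M=Q(R)/\phi(R)$. Differentiating in $R$ gives $a'=-2R^2\phi(R)$ and $v'=-4RD\phi(R)$. Thus $K'$ has the sign of $D(R+2M)-RM$. This is positive, because $RM<1$ and

$$D\ge\frac{1-e^{-R^2}}R\ge\frac R{1+R^2}.$$

As $R\to\infty$, both $D$ and $M$ are asymptotic to $1/R$, so $K=(R+M)/(D+M)\sim R^2/2$.

Finally, $1-u(y)=(R^2-y^2)/2+O(R^4)$ on $[-R,R]$. Integrating this expression and its square gives (6), since $1-aK=\operatorname{Var}u(\xi)/v$. ∎

#### 3.2.4 Correlated input: Upper bound at fixed mistuning

By Lemma 1 we may take $\beta>0$. Put

$$\alpha=\frac{(1-\beta)_+R}2,\qquad\lambda=\frac{\alpha^2}{\beta R},\qquad x_0=\frac4R,\qquad\tau=\inf\{t:X_t\le x_0\}.$$

For $\beta<1$ we have $\lambda+2R=c(\beta)R$, and $\lambda x_0$ does not depend on $R$. We take $R$ large enough that $x_0\le\mu/2$. Then

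$$\mathrm{Err}\le\mathbb P(\tau>T,\ E_T\le0)+\mathbb P(\tau<\infty). \tag{8}$$

The first term counts trials on which the integrator has had too little time.

**Lemma 2.** *For large $R$ and $T\ge R^4e^{R^2/2}$, uniformly in $\beta\ge0$,*

$$\mathbb P(\tau>T,\ E_T\le0)\le Ce^{-R^2/2}.$$

*Proof.* Let $\rho=x_0^2e^{-R^2/2}/4$. Before $\tau$ we have $X\ge x_0$, and always $e^{-R^2/2}\le u\le1$. Hence

$$-\tfrac12x_0Xu+\tfrac14x_0^2u^2+\rho\le0.$$

By (4), $\exp[\rho t-x_0(N_t-N_0)/2]$ is a supermartingale up to $\tau$.

On the event in question, $0<X_T\le\mu$ and $(1-\beta)E_T\le-\beta E_T\le\mu$. If also $|\xi_0|,|\xi_T|\le R$, then $N_T-N_0\le3\mu+2R$, so $x_0(N_T-N_0)\le C$. The probability is therefore at most $Ce^{-\rho T}+4Q(R)$, and $\rho T\ge4R^2$. ∎

To bound the second term in (8), we start with the exit probabilities of $Y$ from $[-R,R]$. Inside this interval $X$ is frozen at some value $x$. The probability of leaving at $-R$, starting from $y$, is

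$$q_x(y)=r(x)\int_{y+R}^{2R}e^{-(R+x)z+z^2/2}\,dz,\qquad\frac1{r(x)}=\int_0^{2R}e^{-(R+x)z+z^2/2}\,dz.$$

In particular, $q_x'(-R)=-r(x)$ and $q_x'(R)=-r(x)e^{-2Rx}$.

Dropping the term $z^2/2$ bounds $1/r$ from below. Splitting the integral at $z=R$ gives $1/r\le D(1+e^{-Rx})$. For large $R$ and all $x\ge x_0$, we obtain

$$0.9R\le r(x)\le2(R+x),\qquad q_x(0)\le r(x)De^{-Rx}\le Ce^{-Rx/2}. \tag{9}$$

When $x=\mu$, the range $z\in[3R/2,2R]$ contributes an amount of order $e^{-2\mu R}/R$ to the integral. The range $[R/2,3R/2]$ contributes at most $Re^{-3R^2/8}$. Hence

$$q_\mu(y)\asymp e^{-2\mu R}\qquad\text{for }|y|\le R/2. \tag{10}$$

We now join these exit probabilities to exponentials outside the interval. For $x\ge x_0$ and $R\ge1$, let

$$k(x)=10(1+x/R)e^{-2Rx}\le10e^{-Rx}<\tfrac15,$$

and define the continuous function

$$f(x,y)=e^{-\lambda x}\times\begin{cases}e^{-\alpha(y+R)},&y\le-R,\\ k(x)+(1-k(x))\,q_x(y),&|y|\le R,\\ k(x)\,e^{-R(y-R)/5},&y\ge R.\end{cases}$$

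**Lemma 3.** *For large $R$, uniformly in $\beta>0$, the process $f(X_t,Y_t)$ is a supermartingale up to $\tau$. For $x>x_0$,*

$$\mathbb P_{x,y}(\tau<\infty)\le e^{\lambda x_0}f(x,y). \tag{11}$$

*Proof.* For $|y|<R$, we have $\mathcal Lf=0$. For $y<-R$, the identities $\lambda\beta=\alpha^2/R$ and $\alpha(1-\beta)=2\alpha^2/R$ give

$$\mathcal Lf/f=\alpha^2(1-|y|/R)-\alpha x\le0.$$

For $y>R$, we use $k'/k\le-R$ and $\beta(\lambda+R)=R[\beta+(1-\beta)_+^2/4]\ge R/4$. These give

$$\mathcal Lf/f\le-\frac{Ry}4+\frac{Ry}5+\frac{R^2}{25}<0.$$

It remains to check the two junctions.

- At $y=-R$, the slope $e^{\lambda x}\partial_yf$ changes from $-\alpha\ge-R/2$ to $-(1-k)r\le-0.72R$.
- At $y=R$, it changes from $-(1-k)re^{-2Rx}$ to $-2(R+x)e^{-2Rx}$.

By (9), both changes are downward. The local time terms in the Itô–Tanaka formula are therefore nonpositive. Thus $f(X,Y)$, stopped at $\tau$, is a nonnegative local supermartingale, and hence a supermartingale.

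Since $X$ decreases only when $Y<-R$, we have $Y_\tau\le-R$ on $\{\tau<\infty\}$. There $f\ge e^{-\lambda x_0}$, and (11) follows. ∎

By (10), $f(\mu,y)\le Ce^{-(\lambda+2R)\mu}$ for $|y|\le R/2$. So Lemma 3 already gives the exponential rate in Theorem 3. The factor $R^{-3/2}$ requires a closer look at one excursion.

**Lemma 4.** *Fix $0<\beta<1$, and start from $(x,-R)$ with $x>x_0$. Let $\zeta$ be the first time that $Y=0$ or $X=x_0$, and let $\Delta=x-X_\zeta$. For large $R$, uniformly in $x$ and $\ell\ge0$,*

$$\mathbb P(\Delta\ge\ell)\le C(1+R\ell)^{-3/2}e^{-\lambda\ell}.$$

*Proof.* The time $\zeta$ is finite, because the OU process $\xi=Y-X$ stays negative until then. We may assume $\ell>0$.

Let $S_s=\max_{t\le s}(2\alpha t+\sqrt2B_t)$, and let $\mathbf e$ be an independent exponential variable of mean one. For $w\ge0$, put

$$h(s,w)=\mathbb P(S_s\le w+D\mathbf e).$$

The survival probability $\mathbb P(S_s\le w)$ solves the backward equation for drift $-2\alpha$, and so does its average $h$. Integration by parts gives $Dh_w=h-\mathbb P(S_s\le w)$. Thus, for $s>0$,

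$$h_s=h_{ww}-2\alpha h_w,\qquad h_w\ge0,\qquad Dh_w(s,0)=h(s,0).$$

Also $h\to1$ uniformly as $s\to0$.

Put $V=-Y$ and $s_t=(\ell-x+X_t)/(\beta R)$. Before $\zeta$, the drift of $V$ is $-X-V+\beta V\mathbf 1_{\{V>R\}}$, and $\dot s=-(V/R)\mathbf 1_{\{V>R\}}$. Define

$$w(V)=\int_R^V\sqrt{z/R}\,dz,\qquad F(s,V)=\begin{cases}h(s,0)\,U(V)/D,&0\le V\le R,\\ h(s,w(V)),&V\ge R.\end{cases}$$

The boundary condition on $h$ makes $F$ continuously differentiable at $V=R$. For $V<R$, the drift of $F(s_t,V_t)$ is $-Xu(V)h(s,0)/D\le0$. For $V>R$, it is

$$h_w\Big[(1-\beta)V(1-w')+w'\Big(\frac1{2V}-X\Big)\Big].$$

This is nonpositive, because $w'\ge1$ and $X\ge4/R$.

Whenever $s_t$ first reaches a lower level, we have $V\ge R$. Stop at $\zeta$ or when $s_t=\varepsilon$, and let $\varepsilon\to0$. This gives

$$\mathbb P(\Delta\ge\ell)\le h(s,0)=\mathbb E\,e^{-S_s/D},\qquad s=\frac\ell{\beta R}.$$

To evaluate the right side, remove the drift by Girsanov's theorem. The reflection principle gives the joint density of the maximum $p$ and its distance $n$ from the endpoint. Therefore

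$$h(s,0)=e^{-\alpha^2s}\int_0^\infty\!\!\int_0^\infty e^{-(1/D-\alpha)p-\alpha n}\,\frac{p+n}{2\sqrt\pi\,s^{3/2}}\,e^{-(p+n)^2/4s}\,dp\,dn.$$

Both $1/D-\alpha$ and $\alpha$ are at least $R/C$. The double integral is thus at most $\min\{1,C(R^2s)^{-3/2}\}$. Finally, $\alpha^2s=\lambda\ell$ and $R^2s=R\ell/\beta$. ∎

*Proof of the upper bounds in Theorem 3.* Let $x\ge\mu$, $L=x-x_0$ and $\nu=\lambda+R/2$. By (9) and (11),

$$\mathbb P_{x',0}(\tau<\infty)\le Ce^{-\nu(x'-x_0)}\qquad\text{for all }x'\ge x_0.$$

The strong Markov property at $\zeta$, followed by Lemma 4, gives

$$\begin{aligned}\mathbb P_{x,-R}(\tau<\infty)&\le C\,\mathbb E\,e^{-\nu(L-\Delta)}\\ &\le Ce^{-\lambda L}\Big[e^{-RL/2}+R\int_0^Le^{-R(L-\ell)/2}(1+R\ell)^{-3/2}\,d\ell\Big]\\ &\le C(RL)^{-3/2}e^{-\lambda L}\ \le\ CR^{-3/2}f(x,-R).\end{aligned}$$

Now start from $(\mu,y)$ with $|y|\le R/2$. Until $Y$ first reaches $-R$, we have $X\ge\mu$. Optional stopping in Lemma 3 at that time gives

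$$\mathbb P_{\mu,y}(\tau<\infty)\le CR^{-3/2}f(\mu,y)\le CR^{-3/2}e^{-c(\beta)\mu R}.$$

The event $|Y_0|>R/2$ has probability at most $e^{-R^2/9}$ for large $R$. Together with (8) and Lemma 2, this proves the upper bound in (i).

For (ii), note that $T=\exp(R_T^2/2+R_T+1/2)$. So (i) applies with $R=R_T$ when $T$ is large. ∎

#### 3.2.5 Correlated input: Lower bound at fixed mistuning

Let $\mathcal A$ be the event that $E_t\le0$ for all $t\ge0$. Then $\mathrm{Err}\ge\mathbb P(\mathcal A)/2$ at every viewing time.

**Lemma 5.**

*(i) For fixed $0<\beta<1$ and large $R$, $\mathbb P(\mathcal A)\ge C^{-1}R^{-3/2}e^{-c(\beta)\mu R}$.*

*(ii) For fixed $\beta_1>1$ and large $R$, $\mathbb P(\mathcal A)\ge C^{-1}e^{-2\mu R}$, uniformly in $\beta\ge\beta_1$.*

*(iii) For fixed $R_0,\beta_1>0$, $\mathbb P(\mathcal A)$ is bounded away from zero over $R\le R_0$ and $\beta\ge\beta_1$.*

*Proof.* For (i) and (ii) we build a trial in stages, using the strong Markov property. Throughout, $X\le\mu$.

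First, require $|Y_0|\le R/2$ and a first exit at $-R$. By (10), this has probability at least $C^{-1}e^{-2\mu R}$.

Next, put $z=-Y-R$. Require $z$ to reach $1/R$ before $-1/R$, and within time $R^{-2}$. In this range the drift of $z$ is at least $-2R$. By Brownian scaling, this stage has probability bounded below, uniformly in $\beta>0$.

For (ii), the drift of $z$ is now at least $(\beta_1-1)R/2$ as long as $z>0$. So $z$ stays positive forever with probability at least $1-e^{-(\beta_1-1)/2}$, and then $\mathcal A$ occurs.

For (i), we now have $z=1/R$ and $0\le X\le\mu$. Restart the clock, and set $t_1=(\mu+2x_0)/(\beta R)$. Let $\mathcal B$ be the event that $0<z<1$ on $[0,t_1]$ and $z_{t_1}\le1/R$. On $\mathcal B$, the process $X$ is bounded and decreasing, and $X_{t_1}\le-2x_0$.

Suppose first that $z$ is the driftless process $1/R+\sqrt2B$. By reflection, the probability that it stays positive and ends below $1/R$ is of order $R^{-3}t_1^{-3/2}\asymp R^{-3/2}$. The probability that it reaches $1$ is at most $Ce^{-R/C}$. So $\mathcal B$ has probability at least $C^{-1}R^{-3/2}$ for this process.

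The true drift is $-2\alpha-j$, where $j=X+(1-\beta)z$. On $\mathcal B$, the logarithm of the Girsanov density is

$$-\alpha^2t_1-\alpha(z_{t_1}-z_0)-\frac12\int_0^{t_1}j\,dz-\int_0^{t_1}\Big(\alpha j+\frac{j^2}4\Big)dt.$$

Every term after the first is bounded on $\mathcal B$. For the stochastic integral, use

$$\int X\,dz=[Xz]_0^{t_1}-\int z\,dX,\qquad\int z\,dz=[z^2/2]_0^{t_1}-t_1.$$

For the other terms, use $\alpha|z_{t_1}-z_0|\le1$ and $\alpha t_1\le C$. Since $\alpha^2t_1=\lambda\mu+O(1)$, this stage has probability at least $C^{-1}R^{-3/2}e^{-\lambda\mu}$.

At its end, $X\le-2x_0$ and $Y\le-R$. System (3) is symmetric under $(X,Y)\mapsto(-X,-Y)$. By (11) and $k<1/5$, the probability that $X$ never returns to $-x_0$ is at least $4/5$. Multiplying the probabilities of the stages proves (i).

For (iii), consider the event that $Z_t<-R_0+\beta_1R_0t$ for all $t\ge0$. It has positive probability, because the OU process is Markov, has full support on finite intervals, and grows sublinearly. On this event, up to and including the first time that $Y=-R_0$, we have $E_t\le-R_0t$. This gives $Y_t\le-\beta R_0t+Z_t<-R_0$. So that time never arrives, and $\mathcal A$ occurs. ∎

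*Proof of the lower bounds in Theorem 3.* Part (i) follows from Lemma 5(i). For part (ii), fix a large $R_0$ and consider three ranges.

- For $R\le R_0$, Lemma 5(iii) bounds the error below by a positive constant.
- For $R_0\le R\le\sqrt{2\log T}+\mu+1$, the bound in Lemma 5(i) is smallest at the right endpoint. There it has the claimed order.
- For larger $R$, the input stays in $[-R,R]$ throughout the trial with probability tending to one. Then $E_T=0$, so the error is at least $1/4$ for large $T$. ∎

*Summary:* For $0<\beta<1$, one kind of trial accounts for the order of the error. The first excursion beyond the limit has the wrong sign, which costs a factor $e^{-2\mu R}$. It then lasts long enough for feedback to cancel the signal, which costs a factor $R^{-3/2}e^{-\lambda\mu}$.

### 3.3 Mistuning that varies from trial to trial

Cain et al. model $\beta$ as a Gaussian variable drawn afresh on each trial. At very long viewing times, the tails of this distribution set the error.

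**Theorem 4.** *Consider OU input with fixed $\mu>0$. Let $\beta$ be independent of the input, with a fixed law satisfying $\mathbb P(|\beta|>1)>0$. For large $T$,*

$$\inf_{R\ge0}\mathbb E_\beta\,\mathrm{Err}(R,\beta,T)\asymp\sup_{\beta\in\mathbb R}\mathrm{Err}(R_T,\beta,T)\asymp e^{-2\mu\sqrt{2\log T}}.$$

*Proof.* For $|y|\le R/2$, equations (10) and (11) give $\mathbb P_{\mu,y}(\tau<\infty)\le Ce^{-2\mu R}$, uniformly in $\beta>0$. For $\beta=0$, we have $\tau=\infty$. Equation (8) and Lemmas 1 and 2 then give the upper bound for all $\beta$.

For the lower bound, choose $\beta_1>1$ with $\mathbb P(|\beta|\ge\beta_1)>0$. Repeat the argument over three ranges of $R$, using Lemma 1 and Lemma 5(ii) and (iii). ∎

For comparison, consider a detector that does not integrate at all. It reports the sign of the first input to leave $[-R_T,R_T]$, and guesses if none does by time $T$. By (10) and Lemma 2 with $\beta=0$, its error has this same order. Under any nondegenerate Gaussian mistuning, the best ratchet therefore improves on this detector by at most a constant factor as $T\to\infty$. That factor may be very large when the Gaussian is narrow.

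### 3.4 Bounded integration

For excess excitation, $0<\beta<1$, a decision bound cannot improve the order in Theorem 3. The lower bounds use only trials on which $E\le0$ throughout $[0,T]$. They therefore hold for any rule that reports the sign of $E$ at a random time no later than $T$, with ties broken fairly. This includes fixed and collapsing bounds.

The upper bounds also hold with fixed bounds $\pm\theta$, provided $\theta\ge\mu/\beta$. Reaching $-\theta$ then implies $\tau<\infty$, so (8) still applies.

## 4 Discussion

Cain et al. identified decorrelation of the input as one reason why robustness costs a tuned integrator little. Our results show that it also governs what robustness gains against mistuning. For weak signal and mistuning, the protection factor $K$ equals the factor by which the correlation time shrinks. Independent samples have no correlation to remove, and there the floor of a leaky integrator does not move. Equation (6) also sharpens their comparison of the two inputs: the loss of efficiency that they found to be cubic in $R$ for independent samples is quintic for OU input.

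The closest earlier work that we know is Cain et al. (2011) and the simulation study of Wojnowicz (2012). Geffert and Just (2016) treat a related system, dry friction driven by OU noise, by approximation and simulation. The detector in Section 3.3 is the extrema detection strategy examined by Stine et al. (2020).

Several of our tools are classical. The equivalence of leak and excitation is known for linear accumulators (Bogacz et al., 2006), and Lemma 1 extends it by a pathwise form of the duality of Siegmund (1976). The operator comparison in Theorem 1 is that of Peskun (1973) and Tierney (1998). To leading order in $\beta$, Theorem 1(i) agrees with the steady-state formulas for adaptive filters with nonlinear error functions (Al-Naffouri and Sayed, 2001). Equation (4) is an instance of the corrector method (Papanicolaou et al., 1977), which here happens to leave no remainder.

The results concern one signed accumulator with no internal noise. We have not treated the race between two reflected accumulators that Cain et al. simulate, and Theorem 1 does not cover excess excitation. Theorems 3 and 4 describe the limits of the mechanism at very long viewing times. For the moderate robustness limits used to fit behavior, Theorem 2 is the more relevant guide. It predicts that a limit of $0.85$ reduces the effective mistuning by about 11% and the effective viewing time by about 2%.
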